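# RoPE is no cure! Sharp representational collapse under insertions and deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a decoder-only Transformer assigns nearly the same last-token representation to two different prompts. Barbero et al. (2024) proved that this *representational collapse* occurs when one final token is repeated and the positional encodings decay with distance. They left open the case of rotary encodings (RoPE), which do not decay. We settle this case: all RoPE Transformers collapse on a sequence if and only if the sequence resonates with no non-trivial harmonic of the rotary frequencies. We then show that collapse is generic and reaches far beyond one token. For *every* sequence and almost every scaling of the frequencies, every such Transformer collapses under $K(n)$ arbitrary insertions, deletions and substitutions, provided that $K$ is non-decreasing and $\sum_n K(n)/n^2<\infty$. This condition is necessary, so $n/\log^{1+\varepsilon}n$ edits are allowed and $n/\log n$ are not. For $K\le n^\kappa$ with $\kappa<1$, and for $\beta<1/2$, the representations are within $O((K/n)^\beta)$ outside a set of scalings of Hausdorff dimension at most $2\beta$. The values $2\beta$ and $1/2$ are both optimal.

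## 1 Introduction

A decoder-only Transformer predicts the next token from a single vector, the final representation of the last token. If two prompts lead to almost the same vector, they lead to almost the same prediction. Barbero et al. [2] used this observation to explain failures of language models on copying and counting. Their main theorem compares a long prompt with the same prompt in which the last token is repeated. It shows that the distance between the two representations tends to zero.

That theorem concerns a single edit at the end of the prompt and gives no rate. It also assumes that positional information vanishes with distance, which excludes RoPE [15], the encoding used by most current models. The authors acknowledge this in their Appendix C.4, where they report experimental evidence of collapse with RoPE and leave its mathematical treatment open.

Later work has bounded the effect of substituting tokens [12] and of replacing a prefix [16]. These changes preserve the distances between all the tokens that the two prompts share. An insertion does not: it moves every earlier token relative to the last one. With RoPE, one insertion can therefore change almost all of the attention scores by a constant amount.

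In this work, we determine when these changes cancel. We compare a RoPE Transformer of any depth with a position-free model obtained by averaging over the rotary phases. The difference between the two is controlled by exponential sums of the *input tokens* alone. We then bound these sums simultaneously over all edited versions of a prompt.

Our contributions are the following.

- **An exact criterion for RoPE** (Section 4). Repeating the last token causes collapse in all RoPE Transformers precisely when the sequence is non-resonant.
- **Collapse under almost linearly many edits** (Section 5). Our main theorem holds for every sequence at generic scalings of the frequencies. It drops the requirement that positional information decays, replaces one repeated token by up to $n/\log^{1+\varepsilon}n$ arbitrary edits, and gives rates.
- **Matching lower bounds** (Section 6). One fixed one-layer model shows that the edit threshold, the exponent of the rate and the dimension of the exceptional set cannot be improved.

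## 2 Background

Let $\Sigma$ be a finite vocabulary and let $\theta\in\mathbb R^r$ be a vector of frequencies. A prompt $u=u_1\dots u_n$ is embedded token by token as $\mathbf v^{(0)}_1,\dots,\mathbf v^{(0)}_n\in\mathbb R^d$. Each head of layer $\ell$ computes

$$
\mathbf o_i=\sum_{j\le i}\alpha_{ij}V(\mathbf v_j^{(\ell)}),\qquad
\alpha_{ij}\propto\exp\Big(\sigma\big(\mathbf v_i^{(\ell)},\mathbf v_j^{(\ell)},(i-j)\theta\big)+b_{ij}\big(\mathbf v_i^{(\ell)},\mathbf v_j^{(\ell)}\big)\Big),
$$

with $\sum_{j\le i}\alpha_{ij}=1$. The heads are combined as $\mathbf v_i^{(\ell+1)}=F(\mathbf v_i^{(\ell)},\mathbf o_i^1,\dots,\mathbf o_i^h)$. All these maps may vary between layers and heads. We assume the following.

1. $V$ and $F$ are locally Lipschitz.
2. $\sigma(\mathbf v,\mathbf v',\varphi)$ is smooth in $\varphi\in\mathbb R^r$ and $2\pi$-periodic in each coordinate of $\varphi$. The function $\sigma$ and all its $\varphi$-derivatives are locally Lipschitz in $(\mathbf v,\mathbf v',\varphi)$.
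3. On each bounded set, $|b_{ij}|\le b_{i-j}$ for some sequence $b_m\to0$.

We call this a *Transformer with frequencies $\theta$*, and write $T(u)=\mathbf v_n^{(L)}$ for its last-token representation after $L$ layers.

A *RoPE Transformer* is the usual Pre-LN model with rotated queries and keys, $b=0$, and a positive stabilising constant in its normalisation. The standard frequencies are $\theta_t=10000^{-(t-1)/r}$. The setting of [2], with locally Lipschitz components, is the case $\theta=0$, where $b$ carries the decaying positional information.

Let $\mathrm{ed}$ denote the edit distance, which counts insertions, deletions and substitutions. For an infinite sequence $x$ with prefixes $x_{1:n}$, we define the *repetition gap* and the *edit gap*:

$$
\Delta^{\mathrm{rep}}_n=\sup_{a\in\Sigma}\|T(x_{1:n}a)-T(x_{1:n}aa)\|,\qquad
\Delta_{n,K}=\sup_{a\in\Sigma}\ \sup_{\mathrm{ed}(u,x_{1:n})\le K}\|T(x_{1:n}a)-T(ua)\|.
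$$

The two prompts share their last token because the residual connection exposes it directly. Clearly $\Delta_n^{\mathrm{rep}}\le\Delta_{n,1}$. In this notation, Theorem B.3 of [2] says that $\Delta_n^{\mathrm{rep}}\to0$ when $\theta=0$.

**Existing theory on collapse.** Hahn [10] showed that one substitution changes the output of an unmasked soft-attention model by $O(1/n)$. Pasten et al. [12] proved that causal models with any compact positional encoding are continuous in the relative Hamming distance. Their theorem covers more encodings than ours, but it compares prompts of equal length, position by position. Qiao et al. [13] give matching upper and lower sensitivity bounds for causal models. Xiang [16] shows that replacing a prefix of length $P$ has an effect of $O(P\log^{L-1}t/t)$ after $t$ shared tokens. We follow [12, 16] in propagating errors through the layers by prefix averages. Guo et al. [9] prove exact collapse on long terminal runs in finite precision, for eventually constant additive biases. That class does not contain RoPE.

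**Rotary encodings.** It is shown in [3] that RoPE scores need not decay with distance. The work closest to ours is that of Hu et al. [11]. They prove that a deep RoPE Transformer converges on prompts $y\,w^M y'$ as $M\to\infty$, for fixed words $y,w,y'$. They expand the attention weights into trigonometric terms and take Cesàro limits. We use the same expansion, but their induction relies on periodicity, whereas our sequences and edits are arbitrary.

**Exponential sums.** It is classical that a bounded function correlates with only a thin set of frequencies; see Eggleston [6]. Hausdorff dimensions of sets on which Fourier sums are large are studied in [1, 4]. We claim no novelty for such facts about a single unedited sum. Our analytic tools are also standard: Gallagher's proof of the large sieve [8], the Rademacher–Menshov dyadic decomposition, Golay–Rudin–Shapiro sequences [14], and Cantor sets of Jarník type [7].

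## 3 Motivating Examples

We first describe two obstructions that any collapse theorem for RoPE must respect. Both are made rigorous in the Appendix.

### 3.1 Repeating

Standard RoPE has $\theta_1=1$, whatever its base. Consider the binary sequence $x_j=\operatorname{sign}(\cos j)$ and a head with scores $\cos(i-j)$. As the query moves, the head alternately favours the tokens $+1$ and the tokens $-1$, and this effect does not weaken with length. The reason is that

$$\sum_{j\le n}x_j\cos j=\sum_{j\le n}|\cos j|\ge n/2-1.$$

By Theorem 4.2 below, the conclusion of [2] therefore fails for some RoPE Transformer on this sequence.

Changing the base cannot remove this example. We instead consider the frequencies $s\theta$ for a *scale* $s>0$. This is the parameter adjusted in position interpolation [5].

### 3.2 Editing

Now take $M$ copies of a word of length $q$. At frequency $\omega$, the contributions of consecutive copies differ by a phase $\eta\equiv-q\omega \pmod{2\pi}$. If $\eta>0$ is small and $M\eta$ is large, they cancel. However, an inserted token turns all later phases back by $\omega$. About $M\eta/\omega$ insertions are then enough to align all the copies.

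In a prompt of length $n$, a budget of $K$ edits thus widens a resonance from about $1/n$ to about $K/n$. This suggests that the decisive quantity is the sum of $K(n)/n$ over dyadic lengths, or equivalently $\sum_n K(n)/n^2$.

## 4 Representational Collapse

For $k\in\mathbb Z^r$ let $\langle k\rangle=1+\|k\|_1$, and let $\Gamma(\theta)=\{k\in\mathbb Z^r:k\cdot\theta\notin2\pi\mathbb Z\}$. For a token $z$ and an interval of positions $I$, put

$$f_I^z(u,\omega)=\sum_{j\in I}\mathbf 1[u_j=z]\,e^{-\mathrm ij\omega}.$$

For $A>r$, we define the *resonance* $\rho_A$ of a prompt of length $n$ by

$$
R(u,\omega)=\frac1n\max_{z\in\Sigma,\ i\le n}|f^z_{[1,i]}(u,\omega)|,\qquad
\rho_A(u)=\sum_{k\in\Gamma(\theta)}\langle k\rangle^{-A}R(u,k\cdot\theta).
$$

It does not depend on the weights or the depth of the model. Our first result shows that resonance is the only way to amplify a few edits. The complete statement is Lemma B.4.

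**Lemma 4.1 (Informal).** *Two long prompts that share their last token, are close in relative edit distance, and both have small resonance, have close representations.*

The difficulty is that deeper layers see hidden states instead of tokens, and these might contain oscillations that are absent from the prompt. We show that, in the phase-averaged model, the state that a given token *would* have at position $i$ changes by only $O(1/i)$ from one position to the next. Summation by parts then reduces every layer to sums over the input.

We call $x$ *non-resonant* with $\theta$ if $f^z_{[1,n]}(x,k\cdot\theta)=o(n)$ for all $z\in\Sigma$ and $k\in\Gamma(\theta)$. The next result answers the question left in [2]. The complete statement is Theorem B.6.

**Theorem 4.2 (Collapse criterion, informal).** *The repetition gap tends to zero for all RoPE Transformers with frequencies $\theta$ if and only if $x$ is non-resonant with $\theta$. If any model avoids collapse on $x$, then so does a model with one layer and one head.*

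## 5 Collapse under Many Edits

We now remove all assumptions on the sequence. For the rates, we call $\theta$ *Diophantine* if there are $c>0$ and $D\ge0$ such that $|k\cdot\theta|\ge c\langle k\rangle^{-D}$ whenever $k\cdot\theta\ne0$. Every vector of algebraic numbers is Diophantine. This includes standard RoPE with any rational base, and any table of floating-point frequencies.

The following is our main result. The complete statement is Theorem B.9.

**Theorem 5.1 (Representational collapse under edits).** *Fix any sequence $x$ and any $\theta$. The following hold simultaneously for all Transformers with frequencies $s\theta$.*

*(a) Outside a set of scales of Hausdorff dimension $0$, we have $\Delta_{n,n^\kappa}\to0$ for all $\kappa\in[0,1)$.*

*(b) If $K$ is non-decreasing and $\sum_n K(n)/n^2<\infty$, then $\Delta_{n,K(n)}\to0$ for almost every scale.*

*(c) Let $\theta$ be Diophantine, $b=0$ and $0<\beta<1/2$. Outside a set of scales of dimension at most $2\beta$, we have $\Delta_{n,K}=O((K/n)^\beta)$ for $1\le K\le n^\kappa$ and every $\kappa\in[0,1)$.*

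The exceptional sets do not depend on the model. In particular, both the weights and the edits may be chosen with full knowledge of $x$ and $s$.

Parts (a) and (b) also hold for arbitrary bounded sequences of token vectors. When $\theta=0$ the scale plays no role, so there are no exceptions. The theorem of [2] is therefore a special case of (a), with $\theta=0$ and $\kappa=0$.

**Prompts of a fixed length.** There is also a non-asymptotic bound, with one constant for all prompts (Proposition B.10).

**Proposition 5.2 (Informal).** *Fix the weights of a RoPE Transformer with Diophantine frequencies. For every prompt of length $n$ and $1\le K\le n/2$, the average of $\Delta_{n,K}$ over an interval of scales is $O\big(\sqrt{K/n}\,\log^{L+1}(n/K)\big)$.*

**Prescribed frequencies.** A statement about almost every scale says nothing about the particular scale used by a model. For the kinds of sequences tested in [2], namely constant, periodic and randomly sampled ones, no rescaling is needed (Corollary B.11).

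**Corollary 5.3 (Informal).** *With standard RoPE, any $o(n)$ edits cause collapse on eventually periodic sequences. The same holds almost surely for stationary sources whose correlations tend to zero.*

## 6 Sharpness

Finally, we show that Theorem 5.1 is optimal, already for a binary vocabulary and a single model with one layer and two heads. The complete statement is Theorem B.13.

**Theorem 6.1 (Informal).** *Each of the following occurs for some binary sequence.*

*(a) The repetition gap fails to vanish at uncountably many scales.*

*(b) Given a non-decreasing $K$ with $\sum_nK(n)/n^2=\infty$, collapse under $K(n)$ edits fails on a whole interval of scales.*

*(c) Given $\kappa\in[0,1)$ and $0<\beta<1/2$, the rate $(K/n)^\beta$ with $K=n^\kappa$ fails on a set of scales of dimension at least $2\beta$.*

*(d) Given $\kappa\in[0,1)$, the gap with $K=n^\kappa$ is not $o(\sqrt{K/n})$ at any scale in an interval.*

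Since the upper bounds hold at every depth, additional layers change neither the threshold nor the exponents.

## 7 Conclusion and Future Work

We characterised representational collapse for RoPE through the Fourier coefficients of the prompt. At generic scales, collapse holds for every sequence and for almost linearly many edits, with an exact threshold and optimal exponents.

Our results concern fixed models in exact arithmetic. The constants can grow exponentially with the depth and with the range of the attention scores, so we do not predict the length at which a trained model fails. Our assumptions exclude absolute encodings, sliding windows, ALiBi and attention temperatures that depend on the length. It would be interesting to know which of these change the threshold.

## References

[1] R. C. Baker, C. Chen, I. E. Shparlinski. Large Weyl sums and Hausdorff dimension. arXiv:2108.10439, 2021.

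[2] F. Barbero, A. Banino, S. Kapturowski, D. Kumaran, J. G. M. Araújo, A. Vitvitskyi, R. Pascanu, P. Veličković. Transformers need glasses! Information over-squashing in language tasks. NeurIPS, 2024. arXiv:2406.04267.

[3] F. Barbero, A. Vitvitskyi, C. Perivolaropoulos, R. Pascanu, P. Veličković. Round and round we go! What makes rotary positional encodings useful? arXiv:2410.06205, 2024.

[4] F. Bayart, Y. Heurteaux. Multifractal analysis of the divergence of Fourier series. arXiv:1103.3027, 2011.

[5] S. Chen, S. Wong, L. Chen, Y. Tian. Extending context window of large language models via positional interpolation. arXiv:2306.15595, 2023.

[6] H. G. Eggleston. The Bohr spectrum of a bounded function. Proc. Amer. Math. Soc. 9:328–332, 1958.

[7] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd edition. Wiley, 2003.

[8] P. X. Gallagher. The large sieve. Mathematika 14:14–20, 1967.

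[9] A. Guo, T. Huang, C. Yang, Z. Li. Copying under repetition: from prefix matching to position hashing. arXiv:2610.26722, 2026.

[10] M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL 8:156–171, 2020.

[11] Z. Hu, W. Luo, Y. Fu, Y. Gan, H. Zhang, Z. Huang. Not all answers are contextually persuadable: inference dynamics in large language models under contextual influence. ICML, 2026. arXiv:2610.04791.

[12] H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas, A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.

[13] Y. Qiao, L. Yu, R. Qiu, X.-S. Gao. On the Turing completeness of Transformers and agents. arXiv:2609.20335, 2026.

[14] W. Rudin. Some theorems on Fourier coefficients. Proc. Amer. Math. Soc. 10:855–859, 1959.

[15] J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, Y. Liu. RoFormer: enhanced Transformer with rotary position embedding. Neurocomputing 568, 2024.

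[16] S. Xiang. A conditional no-hair theorem for Transformers: how language models forget their prompt. arXiv:2610.24133, 2026.

## A Broader impact

This work is theoretical. It identifies changes to long prompts that a model cannot reliably notice, which may help in designing reliability tests.

## B Proofs

Sections B.1, B.2 and B.3 contain the formal statements and proofs for Sections 4, 5 and 6, respectively. The letters $c$ and $C$ denote positive constants that may change from line to line.

### B.1 Representational Collapse

In Lemmas B.1–B.4, constants may depend on $r$, $A$, the vocabulary and the maps defining the model. They never depend on $\theta$, on the prompts, or on the parameter $\lambda\in(0,1)$.

**A normal form for one layer.** Choose closed balls $\mathcal B_0,\dots,\mathcal B_L$ as follows. The ball $\mathcal B_0$ contains the token embeddings. The ball $\mathcal B_{\ell+1}$ contains all values of $F$ whose first argument lies in $\mathcal B_\ell$ and whose head outputs lie in the convex hulls of the corresponding sets $V(\mathcal B_\ell)$. Then $\mathbf v_i^{(\ell)}\in\mathcal B_\ell$ for every prompt.

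Fix one sequence $b_m\to0$ that satisfies Assumption 3 on these balls for all heads, taking $b_m=0$ if $b=0$. Put $\tau_n=\frac1n\sum_{m=0}^{n-1}b_m$, so that $\tau_n\to0$.

For a given layer, let $G(\mathbf v,\mathbf v',\varphi)$ be the concatenation over heads of the vectors $e^{\sigma(\mathbf v,\mathbf v',\varphi)}(1,V(\mathbf v'))$. The layer can be written as

$$
\mathbf v_i^{(\ell+1)}=\Psi(\mathbf v_i^{(\ell)},\mathbf h_i),\qquad
\mathbf h_i=\frac1i\sum_{j\le i}e^{b_{ij}}G\big(\mathbf v_i^{(\ell)},\mathbf v_j^{(\ell)},(i-j)\theta\big). \tag{1}
$$

Here $e^{b_{ij}}$ acts head by head, and $\Psi$ divides each numerator by its denominator before applying $F$.

For each head, the summands lie in a fixed compact convex set

$$\{(t,t\mathbf w):c\le t\le C,\ \mathbf w\in\operatorname{conv}V(\mathcal B_\ell)\},$$

with or without the factor $e^{b_{ij}}$. Let $\mathcal C$ be the product of these sets. The denominators are at least $c$, so $\Psi:\mathcal B_\ell\times\mathcal C\to\mathcal B_{\ell+1}$ is Lipschitz.

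Expand $G=\sum_k G_k(\mathbf v,\mathbf v')e^{\mathrm ik\cdot\varphi}$. Each $\varphi$-derivative of $G$ is bounded and Lipschitz on $\mathcal B_\ell^2$, uniformly in $\varphi$. Integration by parts therefore gives, on $\mathcal B_\ell^2$,

$$\sup\|G_k\|+\operatorname{Lip}(G_k)\le C\langle k\rangle^{-A}. \tag{2}$$

**The averaged model.** Define

$$\bar G(\mathbf v,\mathbf v')=\sum_{k\notin\Gamma(\theta)}G_k(\mathbf v,\mathbf v')=\lim_{n\to\infty}\frac1n\sum_{m=0}^{n-1}G(\mathbf v,\mathbf v',m\theta).$$

The two expressions agree because the Fourier series converges absolutely. The first shows that $\bar G$ is $C$-Lipschitz, and the second shows that it takes values in $\mathcal C$.

Let $\bar T$ be the model obtained by replacing $e^{b_{ij}}G$ by $\bar G$ in every layer (1). We write $\bar{\mathbf v}_i^{(\ell)}\in\mathcal B_\ell$ and $\bar{\mathbf h}_i\in\mathcal C$ for its states and averages.

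We start with the recursion that carries errors through the layers. It is a variant of the one in [16].

**Lemma B.1.** *Let $\Lambda\ge0$. Suppose that non-negative numbers $d_i^{(\ell)}$ satisfy $d_i^{(0)}=0$ and*

$$d_i^{(\ell+1)}\le C\Big(d_i^{(\ell)}+\frac1i\sum_{j\le i}d_j^{(\ell)}+\frac{(\Lambda/i)^\lambda}{1-\lambda}\Big).$$

*Then $d_i^{(L)}\le C'(1-\lambda)^{-L}(\Lambda/i)^\lambda$, where $C'$ depends only on $C$ and $L$.*

*Proof.* Comparison with an integral gives

$$\frac1i\sum_{j\le i}j^{-\lambda}\le\frac{i^{-\lambda}}{1-\lambda}. \tag{3}$$

By induction, $d_i^{(\ell)}\le C_\ell(1-\lambda)^{-\ell}(\Lambda/i)^\lambda$, where $C_0=0$ and $C_{\ell+1}=C(2C_\ell+1)$. ∎

Next, we show that the averaged model varies slowly along any prompt.

**Lemma B.2.** *For a prompt $u$ and a token $z$, let $\mathbf g_i^{(\ell)}(z)$ be the layer-$\ell$ state of $\bar T$ at the last position of $u_1\dots u_{i-1}z$. Then*

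$$\|\mathbf g_{i+1}^{(\ell)}(z)-\mathbf g_i^{(\ell)}(z)\|\le C/i.$$

*Proof.* For $\ell=0$ the difference is zero. Assume the claim for $\ell$, and write $\mathbf g_i=\mathbf g_i^{(\ell)}(z)$. By causality, $\mathbf g_i^{(\ell+1)}(z)=\Psi(\mathbf g_i,\mathbf w_i)$, where

$$i\,\mathbf w_i=\sum_{j<i}\bar G(\mathbf g_i,\bar{\mathbf v}_j^{(\ell)})+\bar G(\mathbf g_i,\mathbf g_i)$$

and the $\bar{\mathbf v}_j^{(\ell)}$ are the states on $u$.

Compare this expression for $i$ and $i+1$. Each term with $j<i$ changes by at most $C/i$, and the three remaining terms are bounded. Hence $\|(i+1)\mathbf w_{i+1}-i\mathbf w_i\|\le C$. Since $\mathbf w_{i+1}$ is bounded, $\|\mathbf w_{i+1}-\mathbf w_i\|\le C/i$. The claim for $\ell+1$ follows because $\Psi$ is Lipschitz. ∎

We can now compare the two models.

**Lemma B.3.** *For every prompt $u$ of length $n$,*

$$\|T(u)-\bar T(u)\|\le C(1-\lambda)^{-L}\big(\rho_A(u)+\tau_n\big)^\lambda.$$

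*Proof.* Put $\Lambda=n(\rho_A(u)+\tau_n)$ and $d_i^{(\ell)}=\|\mathbf v_i^{(\ell)}-\bar{\mathbf v}_i^{(\ell)}\|$. Fix a layer and drop its index. We pass from $\mathbf h_i$ to $\bar{\mathbf h}_i$ in three steps.

First, we remove the factors $e^{b_{ij}}$. This changes the average by at most

$$\frac Ci\sum_{m<i}b_m\le C\min(1,\Lambda/i)\le C(\Lambda/i)^\lambda.$$

Second, we replace every $\mathbf v$ by $\bar{\mathbf v}$. This changes it by at most $C\big(d_i+\frac1i\sum_{j\le i}d_j\big)$.

Third, we replace $G$ by $\bar G$. Since $\bar{\mathbf v}_j=\mathbf g_j(u_j)$, the difference equals

$$
\frac1i\sum_{k\in\Gamma(\theta)}e^{\mathrm i\,i\,k\cdot\theta}\sum_{z\in\Sigma}\ \sum_{j\le i}G_k\big(\bar{\mathbf v}_i,\mathbf g_j(z)\big)\,\mathbf 1[u_j=z]\,e^{-\mathrm ij\,k\cdot\theta}. \tag{4}
$$

Write $\mathbf c_j=G_k(\bar{\mathbf v}_i,\mathbf g_j(z))$ and $f_j^{k,z}=f^z_{[1,j]}(u,k\cdot\theta)$. By (2) and Lemma B.2,

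$$\|\mathbf c_j\|\le C\langle k\rangle^{-A},\qquad \|\mathbf c_{j+1}-\mathbf c_j\|\le C\langle k\rangle^{-A}/j.$$

By summation by parts, the innermost sum in (4) has norm

$$
\Big\|\mathbf c_if_i^{k,z}-\sum_{j<i}(\mathbf c_{j+1}-\mathbf c_j)f_j^{k,z}\Big\|
\le C\langle k\rangle^{-A}\Big(|f_i^{k,z}|+\sum_{j<i}\frac{|f_j^{k,z}|}{j}\Big).
$$

Since $|f_j^{k,z}|\le\min(j,\,nR(u,k\cdot\theta))$ and $A>r$, we have

$$\sum_{k\in\Gamma(\theta)}\sum_z\langle k\rangle^{-A}|f_j^{k,z}|\le C\min(j,\Lambda)\le Cj(\Lambda/j)^\lambda.$$

By (3), the norm of (4) is therefore at most $C(\Lambda/i)^\lambda/(1-\lambda)$.

As $\Psi$ is Lipschitz, the three bounds give the hypothesis of Lemma B.1. We apply its conclusion at $i=n$. ∎

**Lemma B.4.** *Let $ua$ and $u'a$ be prompts of lengths $n$ and $n'$. For all $A>r$ and $\lambda\in(0,1)$,*

$$
\|T(ua)-T(u'a)\|\le\frac{C}{(1-\lambda)^L}\Big(\frac{\mathrm{ed}(u,u')}n+\rho_A(ua)+\rho_A(u'a)+\tau_n+\tau_{n'}\Big)^\lambda.
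$$

*Proof.* Let $K=\mathrm{ed}(u,u')$. By Lemma B.3, it suffices to show that

$$\|\bar T(ua)-\bar T(u'a)\|\le C(1-\lambda)^{-L}(K/n)^\lambda.$$

The unedited tokens define an increasing partial matching $i\mapsto i'$ between equal tokens of the two prompts. It matches $n$ to $n'$ and leaves at most $K$ positions unmatched in each prompt. In particular, $|i-i'|\le K$.

For matched $i$, let $d_i^{(\ell)}$ be the distance between the layer-$\ell$ states of $\bar T$ at position $i$ of $ua$ and position $i'$ of $u'a$. For unmatched $i$, put $d_i^{(\ell)}=0$. Then $d_i^{(0)}=0$ for all $i$.

For matched $i$, pairing the matched summands gives

$$\|i\,\bar{\mathbf h}_i-i'\,\bar{\mathbf h}'_{i'}\|\le C\sum_{j\le i}\big(d_i^{(\ell)}+d_j^{(\ell)}\big)+CK.$$

Since both averages are bounded and $|i-i'|\le K$, it follows that

$$\|\bar{\mathbf h}_i-\bar{\mathbf h}'_{i'}\|\le C\Big(d_i^{(\ell)}+\frac1i\sum_{j\le i}d_j^{(\ell)}+\min(1,K/i)\Big).$$

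Lemma B.1 now applies with $\Lambda=K$. ∎

**The resonance of edited prompts.** Fix a sequence $x$ and write $f_I^z(\omega)=f_I^z(x,\omega)$. For $1\le K\le n/2$, let

$$R_{n,K}(\omega)=\max\{R(ua,\omega):a\in\Sigma,\ \mathrm{ed}(u,x_{1:n})\le K\}.$$

Lemma B.4 gives

$$
\Delta_{n,K}\le\frac C{(1-\lambda)^L}\Big(\frac Kn+\sum_{k\in\Gamma(\theta)}\langle k\rangle^{-A}R_{n,K}(k\cdot\theta)+\sup_{m\ge n/2}\tau_m\Big)^\lambda. \tag{5}
$$

Since $R_{n,K}\le1$, dominated convergence yields the following principle.

> **(P)** If $K(n)=o(n)$ and $R_{n,K(n)}(k\cdot\theta)\to0$ for each $k\in\Gamma(\theta)$, then $\Delta_{n,K(n)}\to0$ for every Transformer with frequencies $\theta$.

Each edit creates at most one new cut and at most one new token. Any prefix of $ua$ is therefore made of at most $K+1\le 2K$ disjoint intact pieces of $x_{1:n}$ and at most $2K$ other tokens. Translating a piece multiplies its exponential sum by a number of modulus one. As $|ua|\ge n/2$, we obtain

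$$
R_{n,K}(\omega)\le\frac2n\Big(2K+\max_{z,\,\mathcal I}\sum_{I\in\mathcal I}|f_I^z(\omega)|\Big), \tag{6}
$$

where $\mathcal I$ ranges over families of at most $2K$ disjoint subintervals of $[1,n]$.

**A head that detects resonance.** Fix a map $\xi:\Sigma\to\{-1,1\}$ and write $\hat u(\omega)=\sum_j\xi(u_j)e^{-\mathrm ij\omega}$. For $\mu\in[0,\infty)^r$, let $W(\varphi)=\exp(\sum_t\mu_t\cos\varphi_t)$. Its Fourier coefficients are

$$
W_k=\prod_{t=1}^r\mathsf I_{k_t}(\mu_t),\qquad \mathsf I_j(\nu)=\sum_{m\ge0}\frac{(\nu/2)^{2m+|j|}}{m!\,(m+|j|)!}.
$$

**Lemma B.5.** *For each $\varphi\in\mathbb R^r$ there is a one-layer, one-head RoPE Transformer, with weights independent of $\theta$, that has an output coordinate $Y_\varphi\in[-1,1]$ with the following property. For every prompt $u$ of length $n$ and every token $a$,*

$$
\Big|\sum_kW_k\,e^{\mathrm ik\cdot\varphi}\,e^{\mathrm i(n+1)k\cdot\theta}\big(e^{\mathrm ik\cdot\theta}-1\big)\hat u(k\cdot\theta)\Big|\le C\big(n\,|Y_\varphi(uaa)-Y_\varphi(ua)|+1\big). \tag{7}
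$$

*The constant depends only on $\mu$.*

*Proof.* Embed $z$ as $(1,\xi(z),0,\dots,0)$. All embeddings have the same norm, so RMS normalisation multiplies them by a fixed scalar, which we absorb into the projections.

Queries and keys read only the first coordinate. In the $t$-th rotary plane, let the query be $\mu_t(\cos\varphi_t,\sin\varphi_t)$ and the key be $(1,0)$. The score is then $\sum_t\mu_t\cos((i-j)\theta_t+\varphi_t)$. Let the value write $\xi(z)$ to an unused coordinate, and set the MLP to zero. On a prompt $w$ of length $m$, this coordinate equals

$$Y_\varphi(w)=\frac{\sum_{j\le m}W((m-j)\theta+\varphi)\,\xi(w_j)}{\sum_{j\le m}W((m-j)\theta+\varphi)}.$$

The denominators for $ua$ and $uaa$ are at most $Cn$, and they differ by the single bounded term $W((n+1)\theta+\varphi)$. Since $|Y_\varphi|\le1$, the numerators differ by at most $C(n|Y_\varphi(uaa)-Y_\varphi(ua)|+1)$.

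Up to three bounded terms, the difference of the numerators is

$$\sum_{j\le n}\big[W((n+2-j)\theta+\varphi)-W((n+1-j)\theta+\varphi)\big]\xi(u_j).$$

Expanding $W$ in its Fourier series gives the sum in (7). ∎

**Theorem B.6 (Collapse criterion).** *For $x\in\Sigma^{\mathbb N}$ and $\theta\in\mathbb R^r$, the following are equivalent.*

1. *$x$ is non-resonant with $\theta$.*
2. *$\Delta_{n,K}\to0$ for every fixed $K$ and every Transformer with frequencies $\theta$.*
3. *$\Delta_n^{\mathrm{rep}}\to0$ for every RoPE Transformer with frequencies $\theta$.*
4. *$\Delta_n^{\mathrm{rep}}\to0$ for every one-layer, one-head RoPE Transformer with frequencies $\theta$.*

*Proof.* Assume statement 1 and let $k\in\Gamma(\theta)$. Then $\max_{i\le n}|f^z_{[1,i]}(k\cdot\theta)|=o(n)$. A sum over an interval is a difference of two prefix sums, so (6) gives $R_{n,K}(k\cdot\theta)\to0$ for fixed $K$. Statement 2 follows from (P). The implications $2\Rightarrow3\Rightarrow4$ are immediate.

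Assume statement 4 and fix a token $z$. Apply Lemma B.5 with $\mu=(1,\dots,1)$, $\xi=2\cdot\mathbf 1[\,\cdot=z]-1$ and $u=x_{1:n}$. Divide (7) by $n$ and integrate over $\varphi\in[0,2\pi]^r$. The right-hand side tends to zero by dominated convergence.

A Fourier coefficient is bounded by the normalised $L^1$ norm of the function. Hence, for each $k$,

$$W_k\,|e^{\mathrm ik\cdot\theta}-1|\,|\hat u(k\cdot\theta)|=o(n).$$

For $k\in\Gamma(\theta)$, the first two factors are positive. Moreover, $\hat u(k\cdot\theta)$ differs from $2f^z_{[1,n]}(k\cdot\theta)$ by a bounded geometric sum. This proves statement 1. ∎

### B.2 Collapse under Many Edits

In this section, $H\le N$ are powers of two. Let $\mathcal D_{N,H}$ be the partition of $[1,N]$ into consecutive blocks of length $H$. We define the *block energy* of $x$ by

$$E_{N,H}(\omega)=\frac1{NH}\sum_{z\in\Sigma}\ \sum_{J\in\mathcal D_{N,H}}|f_J^z(\omega)|^2.$$

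We first show that this energy is rarely large, using Gallagher's argument [8].

**Lemma B.7.** *We have $0\le E_{N,H}\le1$, and the mean of $E_{N,H}$ over a period is $1/H$. For $\eta>0$, the set $\{E_{N,H}\ge\eta\}$ is covered modulo $2\pi$ by at most $14/\eta$ arcs of length $2\pi/H$.*

*Proof.* Let $m_J^z$ be the number of occurrences of $z$ in $J$. Then $|f_J^z|\le m_J^z$ and $\sum_zm_J^z=H$, and the mean of $|f_J^z|^2$ is $m_J^z$. This gives the first two claims.

After multiplication by a factor of modulus one, $f_J^z$ becomes a trigonometric polynomial $g$ of degree less than $H$. Over a period, $\int|g|^2=2\pi m_J^z$ and $\int|g'|^2\le2\pi H^2m_J^z$.

Split the circle into $H$ equal arcs $U$. On each of them,

$$\sup_U|g|^2\le\frac H{2\pi}\int_U|g|^2+2\int_U|g||g'|.$$

Summing over $U$ and using Cauchy–Schwarz gives $\sum_U\sup_U|g|^2\le(1+4\pi)Hm_J^z$. Summing over $z$ and $J$ then gives $\sum_U\sup_UE_{N,H}\le1+4\pi<14$. The last claim follows. ∎

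Next, we show that the block energies control all edited prompts at once.

**Lemma B.8.** *Let $n\le N<2n$ and $1\le K\le n/2$. With an absolute constant $C$,*

$$R_{n,K}(\omega)\le C\Big(\frac{KH}N+\sqrt{E_{N,H}(\omega)}\Big)\quad\text{for every }H\le N, \tag{8}$$

$$R_{n,K}(\omega)\le C\Big(\frac KN+\sum_{H\le N}\min\Big(1,\frac{KH}N\Big)^{1/2}\sqrt{E_{N,H}(\omega)}\Big). \tag{9}$$

*Proof.* By Cauchy–Schwarz, any $m$ distinct blocks of $\mathcal D_{N,H}$ satisfy

$$\sum_J|f_J^z(\omega)|\le\sqrt{mNH\,E_{N,H}(\omega)}.$$

Consider a family $\mathcal I$ as in (6). Each of its intervals is a union of blocks of $\mathcal D_{N,H}$ and at most $2H$ further positions. The intervals are disjoint, so no block is used twice. Taking $m\le N/H$ gives (8).

Each interval is also the disjoint union of its maximal dyadic blocks, of which there are at most two of each length. At length $H$, the family thus uses $m\le\min(4K,N/H)$ distinct blocks. Summing over $H$ gives (9). ∎

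We use two standard facts about Hausdorff dimension [7]. The dimension of a countable union is the supremum of the dimensions. Also, if intervals $U_m$ satisfy $\sum_m|U_m|^p<\infty$, then the points lying in infinitely many of them form a set of dimension at most $p$.

**Theorem B.9 (Representational collapse under edits).** *Let $x\in\Sigma^{\mathbb N}$ and $\theta\in\mathbb R^r$.*

*(a) There is a set $X\subset(0,\infty)$ of Hausdorff dimension zero with the following property. For every $s\notin X$, every Transformer with frequencies $s\theta$ and every $\kappa\in[0,1)$, we have $\Delta_{n,n^\kappa}\to0$.*

*(b) Let $K:\mathbb N\to\mathbb N$ be non-decreasing with $\sum_nK(n)/n^2<\infty$. For almost every $s>0$, every Transformer with frequencies $s\theta$ satisfies $\Delta_{n,K(n)}\to0$.*

*(c) Let $\theta$ be Diophantine and $0<\beta<1/2$. There is a set $X_\beta$ of Hausdorff dimension at most $2\beta$ with the following property. For every $s\notin X_\beta$, every Transformer with frequencies $s\theta$ and $b=0$, and every $\kappa\in[0,1)$, there is a constant $C$ such that*

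$$\Delta_{n,K}\le C(K/n)^\beta\qquad\text{for all }n\text{ and }1\le K\le n^\kappa.$$

*Parts (a) and (b) remain true when $\Sigma$ is any bounded subset of $\mathbb R^d$, embedded by the identity.*

*Proof.* Given $n$, let $N=2^m$ satisfy $n\le N<2n$. Note that $k\in\Gamma(s\theta)$ implies $k\cdot\theta\ne0$.

**Part (a).** For an integer $j\ge1$, put $H_m=2^{\lfloor m/j\rfloor}$. Let $\Omega_j$ be the set of $\omega\in\mathbb R$ such that $E_{2^m,H_m}(\omega)\ge1/m$ for infinitely many $m$.

By Lemma B.7, the $m$-th condition confines $\omega$, modulo $2\pi$, to at most $14m$ arcs of length $2\pi/H_m$. Since $\sum_mmH_m^{-p}<\infty$ for every $p>0$, the set $\Omega_j$ has dimension zero. The same is then true of $\Omega=\bigcup_j\Omega_j$ and of

$$X=\bigcup_{k\cdot\theta\ne0}\{s>0:s\,k\cdot\theta\in\Omega\}.$$

Given $\kappa$, choose $j$ with $1/j<1-\kappa$. For $\omega\notin\Omega$ and large $n$, (8) gives

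$$R_{n,n^\kappa}(\omega)\le C\big(N^{\kappa+1/j-1}+m^{-1/2}\big)\to0.$$

Now apply (P) with the frequencies $s\theta$, for $s\notin X$.

**Part (b).** By monotonicity,

$$\frac{K(2^m)}{2^{m+2}}\le\sum_{2^m\le n<2^{m+1}}\frac{K(n)}{n^2}.$$

Hence $\sum_mK(2^m)/2^m<\infty$, and in particular $K(n)=o(n)$.

Fix an integer $j\ge1$. For large $N$, let $H$ be the largest power of two not exceeding $N/(jK(N))$. By Lemma B.7 and Markov's inequality, the set $\{\omega\in[0,2\pi]:E_{N,H}(\omega)\ge j^{-2}\}$ has measure at most

$$2\pi j^2/H\le4\pi j^3K(N)/N.$$

These measures are summable over dyadic $N$. By the Borel–Cantelli lemma and (8), almost every $\omega$ satisfies $\limsup_nR_{n,K(n)}(\omega)\le C/j$.

This holds for every $j$, so $R_{n,K(n)}(\omega)\to0$ outside a null set. The preimages of this set under the maps $s\mapsto s\,k\cdot\theta$, for $k\cdot\theta\ne0$, have a null union. Outside this union, (P) applies.

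**Part (c).** Let $X_\beta$ be the set of scales at which the conclusion fails. Fix $\beta'\in(\beta,1/2)$. It suffices to show that $\dim X_\beta\le2\beta'$.

Let $D$ be the Diophantine exponent and put $D'=D+r+2$. For a compact interval $S\subset(0,\infty)$, define

$$X_{N,H}=\big\{s\in S:\ E_{N,H}(s\,k\cdot\theta)\ge\langle k\rangle^{D'}H^{-2\beta'}\text{ for some }k\text{ with }k\cdot\theta\ne0\big\}.$$

For each $k$, Lemma B.7 confines $s\,k\cdot\theta$ to at most $14H^{2\beta'}\langle k\rangle^{-D'}$ arcs. We have $c\langle k\rangle^{-D}\le|k\cdot\theta|\le C\langle k\rangle$. The preimage in $S$ of one arc is therefore covered by at most $C\langle k\rangle$ intervals, each of length at most $C\langle k\rangle^D/H$.

Let $p\in(2\beta',1]$. The $p$-th powers of the lengths in this cover of $X_{N,H}$ sum to at most

$$CH^{2\beta'-p}\sum_k\langle k\rangle^{1+D-D'}\le CH^{2\beta'-p}.$$

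For any $\delta>0$, these bounds are summable over all dyadic pairs with $N^\delta\le H\le N$. So the scales that lie in $X_{N,H}$ for infinitely many such pairs form a set of dimension at most $2\beta'$. Let $X'$ be the union of these sets over $\delta\in\{1/2,1/3,\dots\}$ and over countably many intervals $S$ covering $(0,\infty)$. Then $\dim X'\le2\beta'$.

We claim that $X_\beta\subset X'$. Let $s\notin X'$ and $\kappa\in[0,1)$, and choose one of the above values $\delta\le(1-\kappa)(1-2\beta')$. There is an $N_0$, independent of $k$, such that

$$E_{N,H}(s\,k\cdot\theta)\le\langle k\rangle^{D'}H^{-2\beta'}\qquad\text{whenever }N\ge N_0,\ \ N^\delta\le H\le N,\ \ k\cdot\theta\ne0.$$

Let $n$ be large and $1\le K\le n^\kappa$. We split the sum in (9) at $H=N^\delta$. For the small blocks, we use $E_{N,H}\le1$ and $N^\delta\le(N/K)^{1-2\beta'}$, which give

$$\sum_{H<N^\delta}(KH/N)^{1/2}\le C(KN^\delta/N)^{1/2}\le C(K/N)^{\beta'}.$$

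For the large blocks, the terms $\min(1,KH/N)^{1/2}H^{-\beta'}$ decrease geometrically on both sides of $H=N/K$, because $0<\beta'<1/2$. Their sum is thus at most $C(K/N)^{\beta'}$. Altogether,

$$R_{n,K}(s\,k\cdot\theta)\le C\langle k\rangle^{D'/2}(K/n)^{\beta'}.$$

We insert this into (5), with $A>r+D'/2$, $\lambda=\beta/\beta'$ and $\tau_m=0$. This gives $\Delta_{n,K}\le C(K/n)^\beta$ for large $n$. The gap is bounded, so enlarging $C$ covers the remaining $n$. Hence $s\notin X_\beta$.

**Bounded sets of tokens.** Let $T^0$ be $T$ with $b$ removed. The first two steps in the proof of Lemma B.3 do not use the finiteness of $\Sigma$. Applied to $T$ and $T^0$ with $\Lambda=n\tau_n$, they give $\|T(u)-T^0(u)\|\le C\tau_n^{1/2}$ for prompts of length $n$. It therefore suffices to treat $T^0$.

By (1), moving every input vector by at most $\varepsilon$ moves the output of $T^0$ by at most $C\varepsilon$, at every length. For each $j\ge1$, choose a map $\pi_j:\Sigma\to\Sigma$ with finite range that moves every point by at most $1/j$. Applying $\pi_j$ token by token does not increase edit distances. Hence

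$$\Delta_{n,K}(T^0,x)\le\Delta_{n,K}(T^0,\pi_jx)+C/j,$$

where the gap on the right is taken over the finite vocabulary $\pi_j(\Sigma)$. We conclude by taking the union of the exceptional sets of the countably many sequences $\pi_jx$. ∎

**Algebraic frequencies are Diophantine.** Suppose that the $\theta_t$ lie in a number field of degree $D+1$. Choose an integer $m\ge1$ such that all $m\theta_t$ are algebraic integers. If $k\cdot\theta\ne0$, the product of the images of $m\,k\cdot\theta$ under the $D+1$ complex embeddings is a non-zero integer. Each image is $O(\langle k\rangle)$, so $|k\cdot\theta|\ge c\langle k\rangle^{-D}$. This is Liouville's classical argument.

**Proposition B.10.** *Let $\theta$ be Diophantine and let $S\subset(0,\infty)$ be a compact interval. Fix the maps of a Transformer with $b=0$, and let $T_s$ use the frequencies $s\theta$. There is a constant $C$ such that, for all $x$, all $n$ and $1\le K\le n/2$,*

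$$\int_S\Delta_{n,K}(T_s,x)\,ds\le C\sqrt{K/n}\,\log^{L+1}(n/K).$$

*Proof.* Let $k\cdot\theta\ne0$. By periodicity and Lemma B.7,

$$\int_SE_{N,H}(s\,k\cdot\theta)\,ds\le\frac1H\Big(|S|+\frac{2\pi}{|k\cdot\theta|}\Big)\le\frac{C\langle k\rangle^D}H.$$

Integrating (9) and using Cauchy–Schwarz gives

$$
\int_SR_{n,K}(s\,k\cdot\theta)\,ds\le C\langle k\rangle^{D/2}\Big(\frac KN+\sum_{H\le N}\min\Big(\frac1H,\frac KN\Big)^{1/2}\Big)\le C\langle k\rangle^{D/2}\sqrt{K/n}\,\log(n/K).
$$

Take $A>r+D/2$ in (5), whose constant does not depend on $s$. By Jensen's inequality, the integral of the gap is at most

$$C(1-\lambda)^{-L}\big(\sqrt{K/n}\,\log(n/K)\big)^\lambda.$$

Choose $1-\lambda=1/(2\log(n/K))$, which lies in $(0,1)$. Then $(K/n)^{\lambda/2}=e^{1/4}\sqrt{K/n}$, and the claim follows. ∎

**Corollary B.11.** *In each of the following cases, every Transformer with frequencies $\theta$ satisfies $\Delta_{n,K(n)}\to0$ for every $K(n)=o(n)$.*

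1. *The sequence $x$ is eventually periodic and $\theta$ has algebraic entries.*
2. *The vector $\theta$ is arbitrary, and $x$ is a stationary process such that $\operatorname{Cov}(\mathbf 1[x_1=z],\mathbf 1[x_m=z])\to0$ for every $z$. Here the conclusion holds almost surely.*

*Proof.* By (8) and (P), it suffices to show that $\inf_H\limsup_NE_{N,H}(\omega)=0$ for each of the countably many $\omega=k\cdot\theta$ with $k\in\Gamma(\theta)$.

In the first case, let $q$ be the period. The number $q\omega$ is algebraic and non-zero, and $\pi$ is transcendental, so $q\omega\notin2\pi\mathbb Z$. Summing geometric series along the residue classes modulo $q$ shows that $f_J^z(\omega)$ is bounded uniformly in $J$. Thus $E_{N,H}(\omega)\le C/H^2$.

In the second case, apply Birkhoff's ergodic theorem to the shift by $H$ positions. It shows that $E_{N,H}(\omega)$ converges almost surely, as $N\to\infty$, to a non-negative random variable with mean

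$$H^{-2}\sum_z\mathbb E\,|f^z_{[1,H]}(\omega)|^2.$$

The expectation of $f^z_{[1,H]}(\omega)$ is a bounded geometric sum. Its variance is $o(H^2)$ because the covariances tend to zero. The displayed mean therefore tends to zero as $H\to\infty$, so the infimum of the limits is almost surely zero. ∎

### B.3 Sharpness

In this section, $\Sigma=\{-1,1\}$, $\xi$ is the identity and $\theta_1>0$. We put $\omega=s\theta_1$ and consider the interval of scales $S=\{s:\omega\in[1,2]\}$.

Let $T^*_s$ be the one-layer RoPE Transformer with frequencies $s\theta$ and two heads from Lemma B.5, which write to different coordinates. Both heads have $\mu=(\nu,0,\dots,0)$ with $\nu=10^{-3}$. Their phases are $\varphi_1=0$ and $\varphi_1=\pi/2$. The weights do not depend on $s$, and all gaps below refer to this model.

We first formalise the example of Section 3.2. We write $\|\hat w\|_\infty$ for the supremum of $|\hat w|$ over all frequencies.

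**Lemma B.12.** *Let $s\in S$, and suppose that $x_{1:n}=y\,w^M$ with $|w|=q$. Let $K\ge1$ be an integer and let $Z\ge K$. Assume that:*

- *(R1) $q\omega+\eta\in2\pi\mathbb Z$ for some $\eta\ge0$ with $(M-1)\eta<K$;*
- *(R2) $\frac M2|\hat w(\omega)|-|\hat y(\omega)|\ge2Z$;*
- *(R3) $M\|\hat w\|_\infty+\|\hat y\|_\infty\le99Z$.*

*Then $\Delta_{n,K}\ge(cZ-C)/n$, with absolute constants. If $K=1$, the same bound holds for $\Delta_n^{\mathrm{rep}}$.*

*Proof.* Number the copies of $w$ by $t=0,\dots,M-1$. Insert tokens between the copies so that exactly $d_t=\lfloor t\eta/\omega\rfloor$ inserted tokens precede copy $t$, and call the result $u$. By (R1) and $\omega\ge1$, this uses at most $K-1$ insertions. Also, (R2) implies $K\le Z\le n$, so $|u|\le2n$.

Copy $t$ contributes $e^{-\mathrm i|y|\omega}\,\hat w(\omega)\,e^{\mathrm i(t\eta-\omega d_t)}$ to $\hat u(\omega)$. The phases $t\eta-\omega d_t$ all lie in $[0,2]$. Their exponentials therefore have a sum of modulus at least $M\cos1\ge M/2$. The inserted tokens contribute at most $K\le Z$ at any frequency. Hence (R2) and (R3) give

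$$|\hat u(\omega)|\ge Z,\qquad\|\hat u\|_\infty\le100Z.$$

Now consider the sum in (7). Only the indices $k=(j,0,\dots,0)$ occur, and the term $j=0$ vanishes.

The terms $j=\pm1$ add up to $2\mathsf I_1(\nu)\operatorname{Re}(e^{\mathrm i\varphi_1}\zeta)$, where $\zeta$ is the same for both heads and

$$|\zeta|=|e^{\mathrm i\omega}-1|\,|\hat u(\omega)|\ge2\sin(1/2)\,Z\ge0.95Z.$$

We have $2\mathsf I_1(\nu)\ge\nu$. For one of the two heads, these terms thus have a sum of modulus at least $\nu|\zeta|/\sqrt2\ge0.6\,\nu Z$.

For the remaining terms, we use $\sum_j\mathsf I_j(\nu)=e^\nu$ and $\mathsf I_0(\nu)\ge1$, which give

$$\sum_{|j|\ge2}\mathsf I_j(\nu)\le e^\nu-1-\nu\le\nu^2.$$

These terms therefore contribute at most $2\nu^2\cdot100Z=0.2\,\nu Z$.

It follows from (7) that $\|T_s^*(uaa)-T_s^*(ua)\|\ge(cZ-C)/n$. Both $u$ and $ua$ are within $K$ edits of $x_{1:n}$, so the left-hand side is at most $2\Delta_{n,K}$. If $K=1$, then $u=x_{1:n}$ and the left-hand side is at most $\Delta_n^{\mathrm{rep}}$. ∎

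For the dimension bound, we use the following result [7, Example 4.6]. Let $\mathcal E_0\supset\mathcal E_1\supset\cdots$ be finite unions of disjoint closed intervals, where $\mathcal E_0$ is a unit interval. Suppose that each interval of $\mathcal E_{t-1}$ contains at least $m_t\ge2$ intervals of $\mathcal E_t$, separated by gaps of at least $\varepsilon_t$, with $0<\varepsilon_{t+1}<\varepsilon_t$. Then

$$\dim\bigcap_t\mathcal E_t\ge\liminf_{t\to\infty}\frac{\log(m_1\cdots m_{t-1})}{-\log(m_t\varepsilon_t)}. \tag{10}$$

**Theorem B.13 (Sharpness).** *For the model $T_s^*$, each of the following statements holds for some $x\in\{-1,1\}^{\mathbb N}$.*

*(a) We have $\limsup_n\Delta_n^{\mathrm{rep}}>0$ for all $s$ in a dense $G_\delta$ subset of $S$.*

*(b) Given a non-decreasing $K:\mathbb N\to\mathbb N$ with $\sum_nK(n)/n^2=\infty$, we have $\limsup_n\Delta_{n,K(n)}>0$ for all $s\in S$.*

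*(c) Given $\kappa\in[0,1)$ and $\beta\in(0,1/2)$, we have $\limsup_nn^{(1-\kappa)\beta}\Delta_{n,n^\kappa}=\infty$ on a set of scales of Hausdorff dimension at least $2\beta$.*

*(d) Given $\kappa\in[0,1)$, we have $\limsup_nn^{(1-\kappa)/2}\Delta_{n,n^\kappa}>0$ for all $s\in S$.*

*For $\kappa=0$, parts (c) and (d) hold with $\Delta_n^{\mathrm{rep}}$ in place of $\Delta_{n,1}$.*

*Proof.* We build $x$ in stages, from square waves in (a) and (b), and from Rudin–Shapiro words in (c) and (d).

**Square waves.** Let $\omega_0\in[1,2]$ and $q\ge8$. Put $w_j=\operatorname{sign}(\cos j\omega_0)$ for $j\le q$, with $\operatorname{sign}0=1$. Then

$$|\hat w(\omega_0)|\ge\sum_{j\le q}|\cos j\omega_0|\ge\sum_{j\le q}\cos^2j\omega_0\ge\frac q2-\frac1{2\sin\omega_0}\ge\frac q2-1.$$

The derivative of $\hat w$ is at most $q^2$ in modulus, so

$$|\hat w(\omega)|\ge q/4\qquad\text{whenever }|\omega-\omega_0|<1/(8q). \tag{11}$$

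**Part (b).** For $t\ge1$, put $B_t=64^t$ and $K_t=\min(K(B_t),B_t/64)$. Let $M_t$ be the largest power of two not exceeding $\max(1,K_t/8)$, and let $q_t=B_t/M_t\ge64$.

By monotonicity,

$$\sum_{B_t/64<n\le B_t}\frac{K(n)}{n^2}\le\frac{64K(B_t)}{B_t}.$$

Hence $\sum_tK(B_t)/B_t=\infty$, and so $\sum_tK_t/B_t=\infty$. Since $M_t\ge K_t/16$, we obtain $\sum_t1/q_t=\infty$.

By sweeping repeatedly across $[1,2]$, we can therefore choose centres $\omega_t\in[1,2]$ such that the windows $|\omega-\omega_t|<1/(8q_t)$ cover each point of $[1,2]$ infinitely often. At stage $t$, append $M_t$ copies of the square wave of length $q_t$ and frequency $\omega_t$.

Let $\omega$ lie in the $t$-th window, and let $n$ be the length of the sequence after stage $t$. We apply Lemma B.12 with $Z=B_t/32\ge K_t$. The earlier stages form a prefix $y$ with $|y|\le B_t/63\le Z$.

- (R1) holds with $\eta\in[0,2\pi)$, because $2\pi(M_t-1)<K_t$.
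- The left-hand side of (R2) is at least $B_t/8-Z=3Z$, by (11).
- The left-hand side of (R3) is at most $B_t+Z=33Z$.

As $B_t\le n\le2B_t$ and $K_t\le K(n)$, we obtain $\Delta_{n,K(n)}\ge c$ for all large such $t$.

**Part (a).** Use the same construction with $K_t=M_t=1$ and with centres $\omega_t$ that are dense in $[1,2]$. By Baire's theorem, the points lying in infinitely many of the open windows form a dense $G_\delta$ subset of $[1,2]$. At each such point, the case $K=1$ of Lemma B.12 applies infinitely often.

**Rudin–Shapiro words.** Start from the one-letter words $P=Q=1$ and iterate the concatenation rule $(P,Q)\mapsto(PQ,\,P(-Q))$. By the parallelogram law, the words of length $q$ satisfy

$$|\hat P|^2+|\hat Q|^2=2q$$

at every frequency [14].

Suppose that $x$ begins with $y_0P^MQ^M$, and put $B=qM$ and $Z=M\sqrt q/32$. We claim that if $q$ is large, $Z\ge\max(|y_0|,K)$ and (R1) holds, then

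$$\Delta_{n,K}\ge c/\sqrt q\qquad\text{for some }n\in[B,3B]. \tag{12}$$

For $K=1$, we claim the same bound for $\Delta_n^{\mathrm{rep}}$. There are two cases.

- If $|\hat P(\omega)|\ge\sqrt q/4$, take $y=y_0$ and $w=P$. The left-hand side of (R2) is at least $4Z-Z$.
- Otherwise $|\hat Q(\omega)|\ge\sqrt q$, and we take $y=y_0P^M$ and $w=Q$. Then $|\hat y(\omega)|\le Z+8Z$, so the left-hand side of (R2) is at least $16Z-9Z$.

In both cases, the left-hand side of (R3) is at most $2M\sqrt{2q}+Z<92Z$. Lemma B.12 now gives the claim, since $Z/B=1/(32\sqrt q)$.

In the two remaining parts, stage $t$ appends $P^{M_t}Q^{M_t}$, where the words have length $q_t$. Here $q_t$ is a power of two, chosen sufficiently large in terms of $t$ and the earlier stages. We write $B_t=q_tM_t$ and $Z_t=M_t\sqrt{q_t}/32$.

**Part (c).** Put $\gamma=(1-\kappa)\beta<1/2$, and take

$$M_t=\big\lceil(t^2q_t)^{1/(2\gamma)}/q_t\big\rceil,\qquad K_t=\lfloor B_t^\kappa\rfloor,\qquad\delta_t=K_t/B_t.$$

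Then $(t^2q_t)^{1/(2\gamma)}\le B_t\le2(t^2q_t)^{1/(2\gamma)}$. Consequently,

$$q_t^{-1/2}\ge tB_t^{-\gamma},\qquad Z_t\ge B_t^{1-\gamma}/32,\qquad\delta_t\le1/q_t.$$

Since $1-\gamma>\kappa$, a large choice of $q_t$ makes $Z_t$ exceed both $K_t$ and the length of the earlier stages.

Suppose that $\omega$ lies in one of the intervals

$$\big[\,2\pi j/q_t-\delta_t,\ 2\pi j/q_t\,\big],\qquad j\in\mathbb Z. \tag{13}$$

Then (R1) holds with $\eta=2\pi j-q_t\omega\le K_t/M_t$. By (12), there is an $n\ge B_t$ with

$$\Delta_{n,n^\kappa}\ge\Delta_{n,K_t}\ge c\,t\,n^{-\gamma}.$$

Let $\mathcal E_0=[1,2]$ and $\delta_0=1$. Let $\mathcal E_t$ be the union of those intervals (13) that are contained in $\mathcal E_{t-1}$. The limit superior in (c) is then infinite for every $\omega\in\bigcap_t\mathcal E_t$.

For large $q_t$, the hypotheses of (10) hold with $m_t=\lfloor q_t\delta_{t-1}/7\rfloor$ and $\varepsilon_t=1/q_t$. We also choose the $q_t$ so large that $\log t+\log(1/\delta_{t-1})=o(\log q_t)$. Then

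$$\log m_t=(1+o(1))\log q_t,\qquad\log(1/\delta_t)=\Big(\frac1{2\beta}+o(1)\Big)\log q_t.$$

Therefore (10) gives

$$\dim\bigcap_t\mathcal E_t\ge\liminf_{t\to\infty}\frac{\log m_{t-1}}{\log(1/\delta_{t-1})+O(1)}=2\beta.$$

The linear map $\omega\mapsto\omega/\theta_1$ preserves dimension, which proves (c).

**Part (d).** Take $K_t=\lfloor(q_t/7)^{\kappa/(1-\kappa)}\rfloor$ and $M_t=\lceil K_t/7\rceil$. Then $2\pi(M_t-1)<K_t$, so (R1) holds for every $\omega$. For large $q_t$, the number $Z_t\ge K_t\sqrt{q_t}/224$ exceeds both $K_t$ and the length of the earlier stages.

From $B_t\ge q_tK_t/7$ and $(q_t/7)^\kappa\ge K_t^{1-\kappa}$, we obtain $B_t^\kappa\ge K_t$. We also have $B_t\ge c\,q_t^{1/(1-\kappa)}$. For every $s\in S$ and every large $t$, (12) thus provides an $n\ge B_t$ with

$$\Delta_{n,n^\kappa}\ge\Delta_{n,K_t}\ge c\,q_t^{-1/2}\ge c\,n^{-(1-\kappa)/2}.$$

Finally, if $\kappa=0$, then $K_t=1$ in both (c) and (d), so the bounds hold for the repetition gap. ∎
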